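# Bootstrap Bounds for the Algorithmic Convergence of Randomized Ensembles: Optimal Coverage Without Non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of bagging or random forests must decide when to stop adding trees. Lopes, Wu and Lee (2019) proposed a bootstrap upper confidence bound for the difference between the mean-squared errors of an ensemble of size $t$ and its infinite counterpart. Their coverage guarantee is empty when a certain first-order variance vanishes, and it requires $t$ to exceed the cube of an effective rank. We remove both restrictions without changing the method. At every confidence level of at least 90%, the undercoverage with $B$ bootstrap samples is at most of order $\sqrt{\kappa/t}+1/B$, where $\kappa$ is a kurtosis parameter. Only four moments are needed, there is no condition on the covariance spectrum, and both terms are optimal. The result includes ensembles for which the bootstrap is inconsistent. Its proof replaces consistency with a sharp lower bound on the quantiles of Gaussian quadratic forms.

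*MSC:* Primary 62F40; secondary 60E15, 68W20.
*Keywords:* random forests, bagging, bootstrap, degeneracy, quadratic forms.

## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) predict by averaging randomly generated regression functions. Any finite average carries a Monte Carlo error, and the user would like to bound its effect on prediction accuracy from a single run. Lopes, Wu and Lee (2019), henceforth LWL, showed that this can be done by resampling the members of the ensemble, provided that the prediction error is approximately linear in the average.

This paper shows that approximate linearity is unnecessary. At the usual confidence levels, the nonlinearity can only make the bootstrap bound conservative.

### 1.1. Background and setup

**Randomized regression ensembles.** Fix training data $\mathcal D$ in $\mathcal X\times\mathbb R$. We consider regression functions
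$$T_i(x)=\varphi(x;\mathcal D,\xi_i),\qquad i=1,\dots,t, \tag{1.1}$$
where $\varphi$ is deterministic and the $\xi_i$ are i.i.d. and independent of $\mathcal D$. In a random forest, $\xi_i$ records the observations and features drawn for the $i$th tree. *All probabilities and expectations in this paper are conditional on $\mathcal D$.* The ensemble predicts with $\bar T_t=t^{-1}\sum_iT_i$, and the infinite ensemble predicts with $\vartheta=\mathbb ET_1$.

**Algorithmic convergence.** Let $\nu$ be the law of a test point $(X,Y)$, and put
$$\psi(f)=\int(y-f(x))^2\,d\nu(x,y),\qquad \mathrm{MSE}_t=\psi(\bar T_t),\qquad \mathrm{mse}_\infty=\psi(\vartheta).$$
With the inner product of $L_2=L_2(\nu)$, the convergence gap is
$$\mathrm{MSE}_t-\mathrm{mse}_\infty=2\langle\vartheta-y,\bar T_t-\vartheta\rangle+\|\bar T_t-\vartheta\|_{L_2}^2. \tag{1.2}$$
Write $\sigma^2/t$ for the variance of the linear term.

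**The problem to be solved.** Theorem 3.1 of LWL states that their bootstrap bound covers (1.2) with probability at least $1-\alpha$ minus a constant multiple of
$$\frac{k^2}{\sqrt t}\Big(\frac{\beta_{3k}}{\sigma}\Big)^3+e^{-k/2}+\sqrt{\frac{\log B}{B}},\qquad k\ge2, \tag{1.3}$$
where $\beta_{3k}$ is a moment parameter recalled in Section 3. The ratio $\beta_{3k}/\sigma$ limits this result in two ways.

First, $\sigma$ tends to zero as $\vartheta$ approaches the true regression function with the variability of the trees held fixed. The guarantee therefore deteriorates as the infinite ensemble improves.

Second, let $\Sigma$ be the covariance operator of $T_1$, with effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. Since $\sigma^2\le4\beta_1\|\Sigma\|_{\rm op}$ and $\operatorname{tr}\Sigma\le\beta_1$, we always have $\beta_{3k}/\sigma\ge\sqrt r/2$. Thus (1.3) is small only if $t\gg r^3$, a severe requirement for trees with many leaves. We ask whether the method remains valid without these restrictions.

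### 1.2. Related work and contributions

Scornet (2016) bounded the convergence gap on average over the training data, and Lopes (2019) developed a bootstrap for classification. A recent approach to choosing the number of trees is given by Porvatov, Dukhovny and Lange (2026). For the coverage of the regression bootstrap, (1.3) is the best guarantee we know of.

When $\sigma=0$, the functional $\psi$ is first-order degenerate and the ordinary bootstrap is inconsistent (Babu, 1984; Chen and Fang, 2019). The usual response is to use a different procedure; see also Austern and Syrgkanis (2020) and Bei and Navjeevan (2026).

The distribution of (1.2) is given by probabilities of balls in a Hilbert space. Dimension-free approximations for these are developed by Götze et al. (2019), Fang and Koike (2020) and Naumov et al. (2026). The last of these requires five non-negligible eigenvalues, and its bound grows with the effective dimension. Without spectral assumptions, Gaussian approximation of quadratic statistics can be much slower than $t^{-1/2}$ (Huang and Orbanz, 2024). Moreover, such approximations do not settle our question, because resampling moves the center of the ball.

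**Contributions.** Theorem 3.1 shows that for $\alpha\le1/10$, the unmodified LWL bound undercovers by at most a multiple of $\sqrt{\kappa/t}+1/B$. This holds for every $\sigma\ge0$ and every spectrum, including effective ranks far larger than $t$. Section 4 shows that the rate is optimal and that some restriction on $\alpha$ is necessary. For completeness, Theorem 3.2 also improves (1.3) at all levels, with an absolute constant.

The main new tool is Lemma B.1. It implies that for a standard Gaussian vector $Z$ and a non-constant convex quadratic polynomial $Q$,
$$\mathbb P\big(Q(Z)>\mathbb EQ(Z)+z\,|\mathbb E\nabla Q(Z)|\big)\ \ge\ 1-\Phi(z),\qquad z\ge\sqrt{3/2}. \tag{1.4}$$
Its proof is variational, in the spirit of the work of Székely and Bakirov (2003) on central quadratic forms. One of the variations is an infinitesimal step of the stochastic localization of Eldan (2013).

The other tools are adaptations of known ones: a self-normalized inequality for convex functions (compare Bobkov and Götze, 1999), Fourier analysis of $U$-statistics (Bickel, Götze and van Zwet, 1986), randomized concentration (Chen and Shao, 2007), and the treatment of finite $B$ by Hall (1986).

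**Outline.** Section 2 recalls the method, Section 3 states the results, and Section 4 gives examples and lower bounds. The proofs follow the references.

## 2. Methodology

The procedure of LWL treats the trained functions as observations.

> **Algorithm 1.**
> **For** $b=1,\dots,B$: draw $T_1^*,\dots,T_t^*$ independently and uniformly from $T_1,\dots,T_t$, form their average $\bar T_t^*$, and record $\psi(\bar T_t^*)-\psi(\bar T_t)$.
> **Return** $\hat q_{1-\alpha}(t)$, the $\lceil(1-\alpha)B\rceil$th smallest recorded value.

In practice, $\psi$ is estimated from hold-out or out-of-bag samples. Like the theorem of LWL, our results concern the resampling error and do not include the error of that estimate.

## 3. Main result

**Notation.** Put $W_i=T_i-\vartheta$ and
$$\zeta=2\langle\vartheta-y,W_1\rangle,\qquad \sigma^2=\mathbb E\zeta^2,\qquad \lambda^2=\mathbb E\langle W_1,W_2\rangle^2=\operatorname{tr}(\Sigma^2).$$
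The moment parameters of LWL are
$$\beta_k=\max\big\{\mathbb E\|T_1-y\|_{L_2}^{2k},\ \mathbb E\|W_1\|_{L_2}^{2k}\big\}^{1/k}.$$
Our kurtosis parameter is
$$\kappa_t=\frac{t^2\,\mathbb E\zeta^4+\mathbb E\langle W_1,W_2\rangle^4}{(t\sigma^2+\lambda^2)^2}+\frac{\operatorname{var}(\|W_1\|_{L_2}^2)}{t\sigma^2+\lambda^2}.$$
We exclude the trivial case $\lambda=0$, where the gap and its bootstrap bound are both zero.

**Assumptions.**

**A1.** The functions $T_i$ have the form (1.1) and are random elements of a separable subspace of $L_2$.

**A2.** $\beta_2<\infty$.

Both hold for bagging and random forests with CART whenever $\mathbb EY^2<\infty$.

**Theorem 3.1.** *Suppose A1 and A2 hold, and let $0<\alpha\le1/10$. There are constants $c_0,c_1>0$, depending only on $\alpha$, such that for all $t,B\ge1$,*
$$\mathbb P\Big(\mathrm{MSE}_t-\mathrm{mse}_\infty\le\hat q_{1-\alpha}(t)\Big)\ \ge\ 1-\alpha-c_0\Big(\sqrt{\frac{\kappa_t}{t}}+\frac1B\Big)+\frac{c_1\lambda^2}{t\sigma^2+\lambda^2}.$$

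**Remarks.** For every $t$,
$$\kappa_t\ \le\ \kappa:=\frac{\mathbb E\zeta^4}{\sigma^4}+\frac{\mathbb E\langle W_1,W_2\rangle^4}{\lambda^4}+\frac{\operatorname{var}(\|W_1\|_{L_2}^2)}{\lambda^2},$$
where the first term is omitted if $\sigma=0$. Under A2, $\kappa$ is always finite. It involves the shape of the law of $\zeta$ but not its scale, so it is unchanged when $\vartheta-y$ is multiplied by a small factor.

The Cauchy–Schwarz inequality and $\sigma\le2\beta_1$ also give $\kappa_t\le21(\beta_2/\sigma)^4$. So even in the terms of (1.3), the cube becomes a square, the logarithms disappear, and four moments of $\|W_1\|_{L_2}$ replace twelve.

The last term in the theorem is a surplus of coverage created by the quadratic part of (1.2). It explains why no eigenvalue condition is needed: in the cases where Gaussian approximation may be slow, the surplus absorbs the approximation error.

When the linear term dominates, classical techniques give a two-sided statement at every level.

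**Theorem 3.2.** *Suppose A1 holds, $\beta_4<\infty$ and $\sigma>0$. There is an absolute constant $c_0$ such that for all $\alpha\in(0,1)$ and $t,B\ge1$,*
$$\Big|\mathbb P\Big(\mathrm{MSE}_t-\mathrm{mse}_\infty\le\hat q_{1-\alpha}(t)\Big)-\frac{\lceil(1-\alpha)B\rceil}{B+1}\Big|\ \le\ \frac{c_0}{\sqrt t}\Big(\frac{\beta_4}{\sigma}\Big)^2 .$$

The fraction on the left is within $1/(B+1)$ of $1-\alpha$, so this contains the guarantee (1.3) for all $B\ge2$.

## 4. Examples and lower bounds

**Trees with many leaves.** Suppose $W_1=\sum_j\sqrt{s_j}\,\eta_je_j$, where the $e_j$ are orthonormal and the $\eta_j$ are independent and standardized, with $\mathbb E\eta_j^4\le K$ for some $K\ge3$. This describes trees with a fixed partition when observations are resampled separately within each leaf. Then $\mathbb E\langle f,W_1\rangle^4\le K(\mathbb E\langle f,W_1\rangle^2)^2$ for every $f$, and the three terms of $\kappa$ are at most $K$, $K^2$ and $K$. The undercoverage is therefore $O(K/\sqrt t+1/B)$, uniformly in the number of leaves and in $\nu$. With $r$ equally weighted leaves, (1.3) requires $t\gg r^3$.

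**Optimality of the rate.** If $(1-\alpha)B$ is an integer, Theorem 3.2 gives a limiting undercoverage of $(1-\alpha)/(B+1)$. So the term $1/B$ is needed. One-sided errors of order $t^{-1/2}$ are familiar in smooth models (Hall, 1992), and the next result shows that our dependence on the kurtosis is also sharp.

**Proposition 4.1.** *For each $\alpha\in(0,1/10]$ there is $c>0$ with the following property. Whenever $5\le K\le ct$, there are a bounded ensemble and a test distribution with $\kappa_t\le K$ and*
$$\limsup_{B\to\infty}\ \mathbb P\Big(\mathrm{MSE}_t-\mathrm{mse}_\infty\le\hat q_{1-\alpha}(t)\Big)\le1-\alpha-c\sqrt{K/t}.$$

**The confidence level.** Let $Y=0$, and let each $T_i$ be the constant $\pm1$ with equal probabilities. Then $\sigma=0$ and $\kappa=1$. Put $w=\sqrt t|\bar T_t|$. By the central limit theorem, a bootstrap sample falls below the gap with conditional probability $\Psi(w)+o_{\mathbb P}(1)$, where
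$$\Psi(w)=\Phi\big((\sqrt2-1)w\big)-\Phi\big(-(\sqrt2+1)w\big).$$
As $t,B\to\infty$, the coverage tends to $2\Phi(\Psi^{-1}(1-\alpha))-1$.

For $\alpha=0.1$ the limit exceeds $0.997$, since $\Psi(3)<0.9$. Thus the coverage in Theorem 3.1 need not tend to $1-\alpha$. For $\alpha=0.4$ the limit is below $0.577$, since $\Psi(0.8)>0.6$. Thus the theorem fails at that level. We do not determine the largest admissible $\alpha$.

---

# Supplementary Material

**Outline of proofs.** Appendix A derives Theorem 3.1 from the four primary lemmas of Appendix B. These use the secondary lemmas of Appendix C. Appendix D proves Theorem 3.2 and Proposition 4.1, and Appendix E collects background results.

**Notation and conventions.** The standard normal density and tail function are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may change between occurrences. In Appendices A and B, they and the constants in $O(\cdot)$ may depend on a fixed number $z_1\ge5/4$.

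Let $\xi_1,\dots,\xi_t$ be i.i.d. with law $P$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. A *pair* $(\ell,h)$ consists of a centered function $\ell\in L_4(P)$ and a symmetric kernel $h\in L_4(P\otimes P)$ with $\int h(x,\cdot)\,dP=0$. Let $H$ be the integral operator of $h$. The pair is *positive* if $H$ is positive semidefinite with finite trace. Define
$$k(x)=\|h(x,\cdot)\|,\qquad \epsilon=\|k\|,\qquad v^2=\|\ell\|^2+\epsilon^2,\qquad a=(\ell,H\ell),\qquad b=\|H\ell\|^2 .$$
If $\|\ell\|=1$, then $a^2\le b\le\epsilon^2$. For a positive pair, $0\le b\le\epsilon a$.

With $\ell_i=\ell(\xi_i)$, $k_i=k(\xi_i)$ and $h_{ij}=h(\xi_i,\xi_j)$, put
$$S=\frac1{\sqrt t}\sum_i\ell_i,\qquad R=\frac1t\sum_{i\ne j}h_{ij},\qquad U=S+R,$$
$$V=\frac1{\sqrt t}\sum_jh(\cdot,\xi_j),\qquad N=\|\ell+2V\|,\qquad V_i=\frac1{\sqrt t}\sum_{j\ne i}h_{ij},\qquad L_i=\ell_i+2V_i.$$
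We measure fourth moments by the norm
$$\mathcal M(\ell,h)=\big(\mathbb E\ell_1^4/t+\mathbb Ek_1^4/t+\mathbb Eh_{12}^4/t^2\big)^{1/4},$$
which is also defined for uncentered or asymmetric arguments. The letter $\delta$ denotes any number with $\delta\ge\mathcal M^2/v^2$. Jensen's inequality gives $\delta\ge(2t)^{-1/2}$.

For a statistic $F$, let $F^{(i)}$ be its value when $\xi_i$ is replaced by an independent copy $\xi_i'$, and define the norm
$$\|F\|_*^2=\mathbb EF^2+\sum_i\mathbb E(F-F^{(i)})^2.$$
A statistic has *degree at most $d$* if it is a sum of square-integrable terms, each depending on at most $d$ of the $\xi_i$. The Hoeffding decomposition and the triangle inequality show that if $F$ is the norm of a Hilbert-valued statistic of degree at most $d$, then
$$\|F\|_*^2\le(1+2d)\,\mathbb EF^2. \tag{A0}$$

## A. High-level proof of Theorem 3.1

Write
$$G=t(\mathrm{MSE}_t-\mathrm{mse}_\infty),\qquad G^*=t\big(\psi(\bar T_t^*)-\psi(\bar T_t)\big),$$
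and let $\tilde F$ be the distribution function of $G^*$ given $\xi_1,\dots,\xi_t$.

The *population pair* is
$$\ell_i=2\sqrt t\,\langle\vartheta-y,W_i\rangle,\qquad h_{ij}=\langle W_i,W_j\rangle.$$
It is positive, with $\|\ell\|^2=t\sigma^2$ and $\epsilon=\lambda$. Since $\mathbb Ek_1^4\le\mathbb Eh_{12}^4$, we may take $\delta=\sqrt{2\kappa_t/t}$. Changing the units of the labels and functions multiplies $\ell,h,G,G^*$ by a common factor and leaves $\delta$ unchanged.

The *empirical pair* is defined on $\{1,\dots,t\}$, with the uniform law, by
$$\hat h(i,j)=\langle T_i-\bar T_t,T_j-\bar T_t\rangle,\qquad \hat\ell(i)=2\sqrt t\,\langle\bar T_t-y,T_i-\bar T_t\rangle+\frac{\hat h(i,i)-\hat\tau}{\sqrt t},$$
where $\hat\tau=t^{-1}\sum_i\hat h(i,i)$. It is also positive. Expanding the square shows that $G^*-\hat\tau$ is exactly the statistic $U$ of this pair, evaluated at the resampled indices. Denote its parameters by $\hat N=\|\hat\ell\|$, $\hat\epsilon$, $\hat v$ and $\hat{\mathcal M}$.

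Proposition A.1 below bounds the probability that $G$ exceeds a quantile of $\tilde F$. To deduce the theorem, generate the $B$ bootstrap samples by applying $\tilde F^{-1}$ to independent uniform variables. With $j=\lceil(1-\alpha)B\rceil$, this gives
$$t\,\hat q_{1-\alpha}(t)=\tilde F^{-1}(1-\tilde\alpha),\qquad \tilde\alpha\sim\mathrm{Beta}(B+1-j,\,j), \tag{A.1}$$
where $\tilde\alpha$ is independent of the ensemble. We have $|\mathbb E\tilde\alpha-\alpha|\le1/(B+1)$ and $\operatorname{var}(\tilde\alpha)\le1/(4B)$.

Take $z_1=\bar\Phi^{-1}(\alpha/2)$. Since $\bar\Phi(5/4)>0.105$, Chebyshev's inequality shows that $\tilde\alpha\in[\bar\Phi(z_1),\bar\Phi(5/4)]$ with probability at least $1-C/B$. Applying Proposition A.1 conditionally on $\tilde\alpha$ bounds the non-coverage probability by $\alpha-c\,\epsilon^2/v^2+C(\delta+1/B)$. This is the theorem. ∎

**Proposition A.1.** *Under A1 and A2, for every $z\in[5/4,z_1]$,*
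$$\mathbb P\big(G>\tilde F^{-1}(\Phi(z))\big)\le\bar\Phi(z)-c\,\epsilon^2/v^2+C\delta .$$

*Proof.* By enlarging $C$, we may assume that $\delta$ is smaller than any prescribed constant, and hence that $t$ is large. We work in units where $1\le v^2\le2$, and let $\Delta$ be the statistic in Lemma B.4.

Consider the event $\mathcal E=\{\Delta\le\min(1,c_2\hat v^2)\}$, with $c_2$ small. On $\mathcal E$, Lemma B.4(iii) makes $\hat{\mathcal M}^2/\hat v^2$ small enough for Lemma B.2 to apply to the empirical pair. Therefore
$$\tilde F^{-1}(\Phi(z))-\hat\tau\ \ge\ z\hat N+c\,\frac{\hat\epsilon^2}{\hat v}-\frac C{\hat v}\Big(\Delta+\frac{\hat\epsilon^2}{\sqrt t}\Big).$$
We combine this with Lemma B.4(iv), using
$$\frac{2\hat\epsilon}{\sqrt t}\le\frac c4\frac{\hat\epsilon^2}{\hat v}+\frac{4\hat v}{ct},\qquad \hat v\le\hat N+\frac{\hat\epsilon^2}{\hat v}.$$
It follows that on $\mathcal E$, non-coverage implies
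$$U>z'\hat N+c_3\frac{\hat\epsilon^2}{\hat v}-C\Delta\Big(1+\frac1{\hat v}\Big),\qquad z'=z-\frac Ct\ge1. \tag{A.2}$$
Let $\epsilon_0\le1$ be the constant in Lemma B.3.

*Case 1: $\epsilon\le\epsilon_0\|\ell\|$.* Choose units with $\|\ell\|=1$. Suppose $\|V\|\le1/6$ and $\Delta\le\eta$, for a small constant $\eta$. Then $N\ge2/3$, and Lemma B.4(i) gives $\hat v\ge\hat N\ge N-C\Delta\ge1/2$. Thus $\mathcal E$ holds, and (A.2) implies $U>z'N-C\Delta$. Since $\mathbb P(\Delta>\eta)\le C\delta^2$ and $\bar\Phi(z')\le\bar\Phi(z)+C/t$, the claim follows from Lemma B.3.

*Case 2: $\epsilon>\epsilon_0\|\ell\|$.* Choose units with $v=1$, so that $\epsilon\ge\epsilon_0/2$. Fix $M\ge1$, and suppose $N\le M$ and $\Delta\le\eta$. For small $\eta$, Lemma B.4 gives $\hat\epsilon\ge\epsilon_0/4$ and $|\hat N-N|\le C\sqrt\eta\le1$. Hence $\mathcal E$ holds and
$$c_3\frac{\hat\epsilon^2}{\hat v}\ge c_3\frac{\hat\epsilon^2}{2M+\hat\epsilon}\ge\frac{3c_4}M,$$
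where $c_4\in(0,1]$ does not depend on $M$. If $\eta$ and $1/t$ are small in terms of $M$, then (A.2) implies
$$U>zN+2c_4/M\ge(z+c_4/M^2)N+c_4/M.$$
By Lemmas C.4 and E.1, the probability that $U$ exceeds the right side is at most $\bar\Phi(z+c_4/M^2)+C_M\delta$. Also, $\mathbb P(\Delta>\eta)\le C_M\delta^2$, and Lemma C.1(a) gives $\mathbb P(N>M)\le C/M^4$. Finally, choose the constant $M$ so large that
$$\bar\Phi(z+c_4/M^2)+C/M^4\le\bar\Phi(z)-c$$
for some $c>0$ and all $z\in[5/4,z_1]$. ∎

## B. Primary lemmas

For $g\in\mathbb R^d$, a positive semidefinite matrix $A$, and $Z\sim N(0,I_d)$, write
$$Q=g^\top Z+\tfrac12(Z^\top AZ-\operatorname{tr}A).$$

**Lemma B.1.** *There is $\theta>0$, depending only on $z_1$, such that for all $d$, all $(g,A)\ne0$ and all $z\in[\sqrt{3/2},z_1]$,*
$$\mathbb P\Big(Q>z\sqrt{|g|^2+\theta\|A\|_F^2}\Big)\ge\bar\Phi(z).$$

*Proof.* **Step 1: differentiability.** Let $p(x,g,A)=\mathbb P(Q>x)$, on the convex domain where $A\succeq0$ and $x_0:=x+\frac12\operatorname{tr}A>0$. Given the direction $u=Z/|Z|$, the event $Q>x$ is $|Z|>\rho$, where
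$$\frac1\rho=\frac{g^\top u+\sqrt{(g^\top u)^2+2x_0\,u^\top Au}}{2x_0}.$$
Let $\chi_d$ be the density of $|Z|$. Where $\rho<\infty$, implicit differentiation shows that the conditional probability has differential
$$\frac{\chi_d(\rho)}{g^\top u+\rho\,u^\top Au}\Big(\rho\,u^\top dg+\tfrac12\rho^2u^\top(dA)u-dx_0\Big).$$
The first factor is at most $\rho\chi_d(\rho)/x_0$. So this differential is locally bounded, uniformly in $u$, and extends continuously by zero where $\rho=\infty$. Averaging over $u$ shows that $p$ is continuously differentiable. For $(g,A)\neq0$,
$$dp=f\cdot\tilde{\mathbb E}\Big[Z^\top dg+\tfrac12\big(Z^\top(dA)Z-\operatorname{tr}dA\big)-dx\Big]. \tag{B.1}$$
Here $f>0$ is the density of $Q$ at $x$, and $\tilde{\mathbb E}$ is expectation given $Q=x$. The quantities $f$, $\tilde{\mathbb E}Z$ and $\tilde{\mathbb E}ZZ^\top$ are continuous in $(x,g,A)$.

**Step 2: conditions at a minimizer.** Fix $d\ge2$, $z$ and $\theta\in[0,1/4]$, and put $\varsigma=(|g|^2+\theta\|A\|_F^2)^{1/2}$. The function $p(z\varsigma,g,A)$ is continuous and scale invariant on $(g,A)\ne0$, so it attains its minimum $p_{\min}$.

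At a minimizer, $\varsigma>0$. Otherwise $\theta=0$ and $g=0$, so that $\tilde{\mathbb E}Z=0$ by symmetry. By (B.1), moving $g$ a distance $s$ would then change the probability by $-zfs+o(s)$.

Normalize the minimizer so that $\varsigma=1$. We may vary $g$ freely, and we may vary $A$ by small multiples of $\pm ww^\top$ when $w$ is a unit vector in the range of $A$. For such $w$, (B.1) gives
$$\tilde{\mathbb E}Z=zg,\qquad \tilde{\mathbb E}(w^\top Z)^2=1+2z\theta\,w^\top Aw. \tag{B.2}$$

We next show that
$$g^\top e+z\,g^\top Ae=0\quad\Longrightarrow\quad(1-2\theta)|Ae|^2\le(g^\top e)^2+(g^\top Ae)^2. \tag{B.3}$$
Take $|e|=1$, put $C_s=I-see^\top$, and represent the Gaussian vector as $\sqrt s\,\eta e+C_s^{1/2}Z$ with an independent $\eta\sim N(0,1)$. Conditioning on $\eta$ gives $p_{\min}=\mathbb E\,p(z-\mu,g',A')$, where
$$g'=C_s^{1/2}(g+\sqrt s\,\eta Ae),\qquad A'=C_s^{1/2}AC_s^{1/2},\qquad \mu=\sqrt s\,\eta\,g^\top e+\tfrac s2(\eta^2-1)e^\top Ae.$$
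Let $\varsigma'$ correspond to $(g',A')$. We may restrict to $|\eta|\le s^{-1/10}$, since the complement has probability $o(s)$. Uniformly on this event,
$$p(z-\mu,g',A')=p(z\varsigma',g',A')+(f+o(1))(z\varsigma'+\mu-z),$$
and the first term on the right is at least $p_{\min}$. Taylor expansion gives
$$\varsigma'=1+\sqrt s\,\eta\,g^\top Ae+\tfrac s2\Big[(\eta^2-2\theta)|Ae|^2-(g^\top e)^2-\eta^2(g^\top Ae)^2\Big]+O\big(s^{3/2}(1+|\eta|^3)\big),$$
where the remainder may depend on $(g,A)$. Under the hypothesis of (B.3), the terms of order $\sqrt s$ in $z\varsigma'+\mu-z$ cancel. Taking expectations, dividing by $s$ and letting $s\downarrow0$ proves (B.3).

By (B.3), $A$ annihilates every vector orthogonal to both $g$ and $Ag$. Thus $Q$ depends on at most two Gaussian coordinates, and *it suffices to consider $d=2$*.

Suppose moreover that $A\ne0$ and that $g$ is not in its range. Then $A=\omega ww^\top$ with $\omega>0$ and $|w|=1$. We can choose $e$ with $w^\top e=1$ and $g^\top e=-z\omega\,g^\top w$, and then (B.3) becomes
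$$1-2\theta\le(1+z^2)(g^\top w)^2. \tag{B.4}$$

**Step 3: if $\theta=0$, every minimizer has $A=0$.** Suppose $A\ne0$. Here $|g|=1$. If $g$ were in the range of $A$, then (B.2) would give $z^2=(\tilde{\mathbb E}g^\top Z)^2\le1$, which is false. So in suitable coordinates,
$$A=\operatorname{diag}(\omega,0),\qquad g=(\gamma,\sqrt{1-\gamma^2}),\qquad (1+z^2)^{-1/2}\le\gamma<1,$$
where the lower bound is (B.4). Put $\Theta=Z_2/\sqrt{1-\gamma^2}$. On the level set $Q=z$,
$$(1-\gamma^2)\Theta=z+\tfrac\omega2-\gamma Z_1-\tfrac\omega2Z_1^2. \tag{B.5}$$
By (B.2), $\tilde{\mathbb E}Z_1=z\gamma$, $\tilde{\mathbb E}Z_1^2=1$ and $\tilde{\mathbb E}\Theta=z$.

The conditional density of $Z_1$ is proportional to $\exp\{-Z_1^2/2-(1-\gamma^2)\Theta^2/2\}$, with $\Theta$ given by (B.5). Its logarithmic derivative is $-Z_1+\Theta(\gamma+\omega Z_1)$. Integrating by parts against $1$, and then against $Z_1$, yields
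$$\tilde{\mathbb E}[\Theta Z_1]=0,\qquad\tilde{\mathbb E}[\Theta Z_1^2]=0.$$
Multiplying (B.5) by $\Theta$ now gives $(1-\gamma^2)\tilde{\mathbb E}\Theta^2=z(z+\omega/2)$. The inequality $\operatorname{cov}(\Theta,Z_1)^2\le\operatorname{var}(Z_1)\operatorname{var}(\Theta)$ therefore reads
$$z^4\gamma^2(1-\gamma^2)\le(1-z^2\gamma^2)(z^2\gamma^2+z\omega/2).$$
Since $z^2\ge3/2$, this simplifies to
$$\omega(1-z^2\gamma^2)\ge2z(z^2-1)\gamma^2\ge z\gamma^2.$$
Put $m=\gamma/\omega$. Using $\gamma^2\ge1/(1+z^2)$, we obtain
$$\omega\ge z,\qquad m\le\frac{1-z^2\gamma^2}{z\gamma}\le\frac1{z\sqrt{1+z^2}}\le\sqrt{\frac4{15}}. \tag{B.6}$$

On the other hand, $\Theta$ is an even function of $Z_1'=Z_1+m$. Hence the conditional density of $Z_1'$ at $x$ is $e^{mx}$ times an even function, and
$$\tilde{\mathbb E}Z_1'=\tilde{\mathbb E}[Z_1'\tanh(mZ_1')]\le m\,\tilde{\mathbb E}(Z_1')^2.$$
That is, $z\gamma+m\le m(1+2mz\gamma+m^2)$. Together with (B.6), this gives
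$$1\le m^2\Big(2+\frac1{z\omega}\Big)\le\frac4{15}\cdot\frac83<1,$$
a contradiction. So for $\theta=0$ the minimum is $\bar\Phi(z)$, and it is attained only when $A=0$. This proves (1.4).

**Step 4: small positive $\theta$.** If the lemma fails, there are $\theta_n\downarrow0$, levels $z_n$, and minimizers $(g_n,A_n)$ in dimension two with values below $\bar\Phi(z_n)$. In particular, $A_n\ne0$. Normalize $|g_n|^2+\|A_n\|_F^2=1$, and pass to a subsequence with limit $(z,g,A)$. By continuity, $p(z|g|,g,A)\le\bar\Phi(z)$, so Step 3 gives $A=0$ and $|g|=1$. Rescaling to $\varsigma=1$ does not change this limit.

By Step 1, $\tilde{\mathbb E}ZZ^\top\to I+(z^2-1)gg^\top$. Then (B.2) forces $g_n^\top w_n\to0$ for every choice of unit vectors $w_n$ in the range of $A_n$. For large $n$, the vector $g_n$ therefore lies outside that range, and (B.4) is violated. ∎

**Lemma B.2.** *Let $(\ell,h)$ be a positive pair on a finite probability space, with $v>0$ and $\delta\le c$. For $z\in[5/4,z_1]$, the $\Phi(z)$-quantile of $U$ is at least*
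$$z\|\ell\|+c\,\epsilon^2/v-C\delta v .$$

*Proof.* The quantile exceeds every $x$ with $\mathbb P(U>x)>\bar\Phi(z)$. Let $\epsilon_1\le1$ be a small constant.

Suppose first that $\epsilon\le\epsilon_1\|\ell\|$. Normalize $\|\ell\|=1$ and put $x=z+\epsilon^2/2-C_1\delta$, where $\phi(z_1)C_1$ exceeds the constant of Lemma C.2. For small $\epsilon_1$ and $\delta$, we have $x\ge1.1$ and $\phi(x)\ge\frac34\phi(z)$. Lemma C.2, the convexity of $\bar\Phi$ on $[0,\infty)$, and $b\le\epsilon a$ give
$$\mathbb P(U>x)-\bar\Phi(z)\ge\phi(z)\Big\{C_1\delta-\tfrac12\epsilon^2+\tfrac34(0.21a+\epsilon^2)\Big\}-C(\delta+\epsilon a+\epsilon^{5/2}).$$
The right side is positive if $\epsilon_1$ is small enough.

Otherwise, normalize $v=1$, so that $\epsilon\ge\epsilon_1/2$. With $\theta$ from Lemma B.1, there is a constant $r\in(0,1/50]$ such that
$$(z-r)\sqrt{\|\ell\|^2+4\theta\epsilon^2}\ge z\|\ell\|+2r.$$
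The Gaussian analogue $U_\circ$ in Lemma C.4 has the form $Q$, with $|g|=\|\ell\|$ and $\|A\|_F=2\epsilon$. Since $z-r\ge\sqrt{3/2}$, Lemmas C.4 and B.1 give, for small $\delta$,
$$\mathbb P(U>z\|\ell\|+r)\ge\mathbb P(U_\circ>z\|\ell\|+2r)-C\delta\ge\bar\Phi(z-r)-C\delta>\bar\Phi(z).\qquad∎$$

**Lemma B.3.** *There is $\epsilon_0\in(0,1]$, depending only on $z_1$, with the following property. For a positive pair with $\|\ell\|=1$ and $\epsilon\le\epsilon_0$, any statistic $\Delta\ge0$, and $z\in[1,z_1]$,*
$$\mathbb P\big(U>zN-\Delta\ \text{ or }\ \|V\|>1/6\big)\le\bar\Phi(z)-c\,\epsilon^2+C(\delta+\|\Delta\|_*).$$

*Proof.* We may assume $\delta\le1$. By Lemma C.1(a), $\mathbb P(\|V\|>1/6)\le C(\epsilon^4+\delta^2)$. Let $\Pi$ be the projection onto $\ell^\perp$. Since $N^2=(1+2(\ell,V))^2+4\|\Pi V\|^2$, on the event $\|V\|\le1/6$ we have
$$N\ge1+2(\ell,V)+\tfrac32\|\Pi V\|^2.$$
Let $h^\#(x,x')=(\Pi h(x,\cdot),\Pi h(x',\cdot))$, which is the kernel of $H\Pi H$. Then
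$$(\ell,V)=\frac1{\sqrt t}\sum_i(H\ell)(\xi_i),\qquad\|\Pi V\|^2=\frac1t\sum_{i\ne j}h^\#_{ij}+\epsilon^2-b+\Delta_0,$$
where $\Delta_0=t^{-1}\sum_i(h^\#_{ii}-\mathbb Eh^\#_{11})$. We have $|H\ell|\le k$ and $|h^\#(x,x')|\le k(x)k(x')$. In particular, $\||\Delta_0|\|_*\le C\delta$.

Put $\ell'=\ell-2zH\ell$, so that $\|\ell'\|=1-2za+O(b)$. Let $U'$ be the statistic of the pair $(\ell',h-\frac32zh^\#)/\|\ell'\|$. For small $\epsilon_0$, the event $\{U>zN-\Delta,\ \|V\|\le1/6\}$ implies $U'>x'-C(\Delta+|\Delta_0|)$, where
$$x'=\frac{z\{1+\frac32(\epsilon^2-b)\}}{\|\ell'\|}=z+2z^2a+\tfrac32z\epsilon^2+O(b+\epsilon^3).$$
The pointwise bounds above, together with $\|H\ell'\|^2=O(b)$ and $a^2\le b$, show that the new pair has parameters
$$\epsilon'^2=\epsilon^2+O(\epsilon^3),\qquad a'=a+O(b),\qquad b'=O(b),\qquad\delta'=O(\delta).$$
By Lemmas C.2 and C.3, the probability in the statement is at most
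$$\bar\Phi(x')+\phi(x')\{a'(x'^2-1)+\epsilon'^2x'\}+C(\delta+\|\Delta\|_*+b+\epsilon^{5/2}).$$
Expanding around $z$ bounds this by
$$\bar\Phi(z)-\phi(z)\{(z^2+1)a+\tfrac12z\epsilon^2\}+C(\delta+\|\Delta\|_*+b+\epsilon^{5/2}).$$
Since $b\le\epsilon a$, the claim follows for small $\epsilon_0$. ∎

**Lemma B.4.** *Consider the population and empirical pairs, with $t\ge2$, $1\le v^2\le2$ and $\delta=\sqrt{2\kappa_t/t}\le1$. There is a statistic $\Delta\ge\delta$ with $\|\Delta\|_*\le C\delta$ such that, whenever $\Delta\le1$:*

(i) $|\hat N-N|\le C\min\{\sqrt\Delta,\ \Delta+\Delta/N\}$;

(ii) $\hat\epsilon\ge\epsilon-C\sqrt\Delta$;

(iii) $\hat{\mathcal M}^2\le C(\Delta+\hat\epsilon^2/\sqrt t)$;

(iv) $G-\hat\tau\le U+C\Delta+2\hat\epsilon/\sqrt t$.

**Remark.** No bound is assumed on $\tau=\operatorname{tr}\Sigma$, which can be arbitrarily large compared with $v$. This is what frees Theorem 3.1 from the effective rank.

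*Proof.* Put $d_i=\|W_i\|_{L_2}^2-\tau$, so that $\mathbb Ed_i^2\le t\delta^2$. Let $h^\circ$ be the matrix $(h_{ij})$ with its diagonal set to zero, and let $L=(L_i)$. In this proof, $\mathcal M$ refers to the uniform law on $\{1,\dots,t\}$. Define $\Delta=\delta+\Delta_1+\dots+\Delta_5$, where
$$\Delta_1=\frac1t\Big(\sum_i(d_i^2+V_i^2)\Big)^{1/2},\qquad\Delta_2=\Big|\frac1t\sum_iL_i\Big|=\frac{|S+2R|}{\sqrt t},$$
$$\Delta_3=\Big|\frac1t\sum_iL_i^2-N^2\Big|,\qquad\Delta_4=\Big|\frac1{t^2}\sum_{i\ne j}h_{ij}^2-\epsilon^2\Big|,$$
$$\Delta_5=\mathcal M(L,h^\circ)^2=\Big(\frac1{t^2}\sum_iL_i^4+\frac1{t^2}\sum_i\Big(\frac1t\sum_{j\ne i}h_{ij}^2\Big)^2+\frac1{t^4}\sum_{i\ne j}h_{ij}^4\Big)^{1/2}.$$
Each $\Delta_j$ is the Euclidean norm of a statistic of degree at most three. Each also has second moment at most $C\delta^2$. This is immediate for $\Delta_1$ and $\Delta_2$. For the others, it follows from Lemma C.1 and the bound $\mathbb E(t^{-1}\sum_{j\ne1}h_{1j}^2)^2\le\mathbb Ek_1^4+\mathbb Eh_{12}^4/t$. Hence (A0) gives $\|\Delta\|_*\le C\delta$.

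*The linear part.* Using $\langle\bar T_t-\vartheta,W_i\rangle=V_i/\sqrt t+(\tau+d_i)/t$, we find that $\hat\ell$ is obtained by centering the vector $(L_i+r_i)$, where
$$r_i=(3-2/t)\,d_i/\sqrt t-2V_i/t,\qquad\Big(\frac1t\sum_ir_i^2\Big)^{1/2}\le5\Delta_1.$$
So $(t^{-1}\sum_iL_i^2)^{1/2}$ is within $5\Delta_1+\Delta_2$ of $\hat N$. It is also within $\min(\sqrt{\Delta_3},\Delta_3/N)$ of $N$, which proves (i). Since $\mathcal M(r,0)^2\le t^{-1}\sum_ir_i^2$, we also obtain
$$\mathcal M(\hat\ell,0)^2\le C(\Delta_5+\Delta_1^2). \tag{B.7}$$

*The kernel.* Let $J=I-\mathbf 1\mathbf 1^\top/t$, so that $\hat h=J\{\tau I+\operatorname{diag}(d_i)+h^\circ\}J$. With $\bar d=t^{-1}\sum_id_i$, put
$$\tau'=\frac{\operatorname{tr}\hat h}{t-1}=\tau+\bar d-\frac R{t-1},\qquad D=\operatorname{diag}(d_i+\tau-\tau').$$
Since $|R|=t^{-1/2}|\sum_iV_i|\le t\Delta_1$, we have $\|D\|_F\le3t\Delta_1$. In the decomposition
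$$\hat h=\tau'J+J(h^\circ+D)J,$$
the second term has trace zero, so the two terms are orthogonal in the Frobenius inner product. Thus
$$\hat\epsilon^2=\omega^2+t^{-2}\|J(h^\circ+D)J\|_F^2,\qquad\omega:=\tau'\sqrt{t-1}/t .$$
Now $\|h^\circ-Jh^\circ J\|_F\le2(\sum_iV_i^2)^{1/2}\le2t\Delta_1$ and $\|h^\circ\|_F/t\ge\epsilon-\sqrt{\Delta_4}$. This proves (ii).

Averaging a matrix over either index does not increase $\mathcal M(0,\cdot)$, so multiplying by $J$ on both sides increases it by a factor of at most four. Direct calculation gives
$$\mathcal M(0,D)^4\le2(\|D\|_F/t)^4,\qquad\mathcal M(0,\tau'J)^4\le3\omega^4/t.$$
Together with $\mathcal M(0,h^\circ)^2\le\Delta_5$, $\omega\le\hat\epsilon$ and (B.7), this proves (iii).

Finally, (1.2) gives $G=U+\tau+\bar d=U+\tau'+R/(t-1)$. Since $\tau'-\hat\tau=\omega/\sqrt{t-1}$, (iv) follows. ∎

## C. Secondary lemmas

Constants in this appendix are absolute unless stated otherwise. We use repeatedly that independent centered Hilbert-valued variables satisfy
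$$\mathbb E\Big\|\sum_jX_j\Big\|^4\le\sum_j\mathbb E\|X_j\|^4+3\Big(\sum_j\mathbb E\|X_j\|^2\Big)^2. \tag{C.1}$$

**Lemma C.1.** *Suppose $1\le v^2\le2$ and $\delta\le1$.*

(a) *For every index set $I$, $\mathbb E\|t^{-1/2}\sum_{j\in I}h(\cdot,\xi_j)\|^4\le C(\epsilon^4+\delta^2)$. Also, $\mathbb EV_1^4+\mathbb EL_1^4\le Ct\delta^2$.*

(b) *For $m\le t$, the variable $R_m=t^{-1}\sum_{i\ne j;\ i,j\le m}h_{ij}$ satisfies $\mathbb E|R_m|^3\le C(m/t)^2\epsilon(\epsilon^2+\delta)$.*

(c) *Each of*
$$\frac1t\sum_iL_i^2-N^2,\qquad\frac1t\sum_iV_i^2-\|V\|^2,\qquad\frac1t\sum_i(V_i^{(i)})^2-\|V\|^2,\qquad\frac1{t^2}\sum_{i\ne j}h_{ij}^2-\epsilon^2$$
*has second moment at most $C\delta^2$.*

*Proof.* Part (a) follows from (C.1), applied conditionally on $\xi_1$ in the case of $V_1$.

For (b), expand $\mathbb ER_m^4$ over multigraphs with four edges. Graphs with a vertex of degree one contribute zero. The remaining graphs on four vertices contribute $\epsilon^4$ or $\operatorname{tr}H^4\le\epsilon^4$. Those on three vertices contribute $\mathbb Ek_1^4$ or
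$$\mathbb E[h_{12}^2h_{13}h_{23}]\le\mathbb E[h_{12}^2k_1k_2]\le\mathbb Ek_1^4.$$
The graph on two vertices contributes $\mathbb Eh_{12}^4$. Hence $\mathbb ER_m^4\le C(m/t)^2(\epsilon^4+\delta^2)$. Since $\mathbb ER_m^2\le2(m/t)^2\epsilon^2$, the Cauchy–Schwarz inequality gives (b).

For (c), let $\Gamma_i=\ell+2t^{-1/2}\sum_{j\ne i}h(\cdot,\xi_j)$ and $M_i=L_i^2-\|\Gamma_i\|^2$. The statistic $M_i$ has degree at most three and has mean zero given $(\xi_j)_{j\ne i}$. So each of its Hoeffding components is indexed by a set of size at most three that contains $i$. Any such set occurs in at most three of the $M_i$, and orthogonality gives
$$\mathbb E\Big(\frac1t\sum_iM_i\Big)^2\le\frac3t\,\mathbb EL_1^4\le C\delta^2.$$
Moreover, $|N^2-\|\Gamma_i\|^2|\le2t^{-1/2}k_i(N+\|\Gamma_i\|)$, whose second moment is at most $C\delta/\sqrt t\le C\delta^2$ by (a). This handles the first variable. The second and third are treated in the same way, omitting $\ell$ and using the independent couples $(\xi_i,\xi_i')$. The fourth has mean $-\epsilon^2/t$ and variance at most $4\mathbb Ek_1^4/t+2\mathbb Eh_{12}^4/t^2$. ∎

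**Lemma C.2.** *For any pair with $\|\ell\|=1$ and $\epsilon\le1$,*
$$\sup_x\Big|\mathbb P(U>x)-\bar\Phi(x)-\phi(x)\{a(x^2-1)+\epsilon^2x\}\Big|\le C(\delta+b+\epsilon^{5/2}).$$

*Proof.* We may assume $\delta\le1/8$, so that $t\ge32$. The approximating signed measure has a bounded density and Fourier transform
$$\chi_0(s)=e^{-s^2/2}\{1+(\mathrm is)^3a+(\mathrm is)^2\epsilon^2\}.$$
Let $\chi(s)=\mathbb Ee^{\mathrm isU}$, $s_2=\min\{1/(8\delta),\epsilon^{-3}\}$ and $s_1=\min\{\epsilon^{-1/6},s_2\}$. By Lemma E.2(a), it suffices to bound $\int_0^{s_2}|\chi-\chi_0|\,ds/s$.

For a centered function $L$, put $e=e^{\mathrm isL/\sqrt t}$, $e_j=e(\xi_j)$, $f=\mathbb Ee_1$ and $u=\sqrt t(e-1)$. Writing $(m)_j$ for a falling factorial, the degeneracy of $h$ gives
$$\begin{aligned}\mathbb E[e_1\cdots e_mR_m]&=\frac{(m)_2}{t^2}f^{m-2}\!\int uHu\,dP,\\ \mathbb E[e_1\cdots e_mR_m^2]&=\frac{2(m)_2}{t^2}f^{m-2}\,\mathbb E[h_{12}^2e_1e_2]+\frac{4(m)_3}{t^3}f^{m-3}\!\int e\,(Hu)^2dP\\&\quad+\frac{(m)_4}{t^4}f^{m-4}\Big(\int uHu\,dP\Big)^2.\end{aligned}\tag{C.2}$$

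*Low frequencies.* Take $L=\ell$ and $m=t$. Since $\mathbb E|\ell_1|^3/\sqrt t\le2\delta$, expanding $\mathbb E\cos(s(\ell_1-\ell_2)/\sqrt t)$ gives
$$1-|f|^2\ge2s^2/(3t),\qquad0\le s\le s_2. \tag{C.3}$$
Hence $|f|^{t-4}\le e^{-s^2/4}$ and $|f^{t-2}-f^t|\le e^{-s^2/4}s^2/t$. Lemma E.2(b) gives $|f^t-e^{-s^2/2}|\le C\delta s^3e^{-s^2/4}$. Also, $|u|\le s|\ell|$ and $\|u-\mathrm is\ell\|\le s^2\delta$, so that
$$\Big|\int uHu\,dP+s^2a\Big|\le2s^3\delta,\qquad\big|\mathbb E[h_{12}^2e_1e_2]-\epsilon^2\big|\le\frac{2s}{\sqrt t}\,\mathbb E[k_1^2|\ell_1|]\le4s\delta,$$
$$\|Hu\|^2\le2s^2b+2s^4\delta^2,\qquad\Big|\int uHu\,dP\Big|^2\le s^2\|Hu\|^2 .$$
Expanding $e^{\mathrm isR}$ to second order, and using (C.2) and Lemma C.1(b), we obtain
$$|\chi(s)-\chi_0(s)|\le C(\delta+b)\,s(1+s)^7e^{-s^2/4}+Cs^3\epsilon(\epsilon^2+\delta).$$
The integral over $[0,s_1]$ is therefore at most $C(\delta+b+\epsilon^{5/2})$.

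*High frequencies.* Let $s_1<s\le s_2$, so that $s_1=\epsilon^{-1/6}$ and $1<s\le\sqrt t/4$. Take $m=\lceil ts^{-3/2}\rceil\in[8,t]$ and condition on $(\xi_j)_{j>m}$. Up to a constant, $U$ equals $t^{-1/2}\sum_{i\le m}L(\xi_i)+R_m$, where
$$L=\ell+2t^{-1/2}\sum_{j>m}h(\cdot,\xi_j).$$
By Lemma C.1(a), $\|L-\ell\|\le1/4$ outside an event of probability $C(\epsilon^4+\delta^2)$. The standard deviation of $e_1$ is $(1-|f|^2)^{1/2}$, and replacing $\ell$ by $L$ changes it by at most $s\|L-\ell\|/\sqrt t$. So outside that event, (C.3) gives $1-|f|^2\ge s^2/(4t)$, and hence $|f|^{m-4}\le e^{-\sqrt s/16}$. Expanding $e^{\mathrm isR_m}$ to second order now yields
$$|\chi(s)|+|\chi_0(s)|\le Cs^6e^{-\sqrt s/16}+C\epsilon(\epsilon^2+\delta)+C(\epsilon^4+\delta^2).$$
Since $\log s_2\le\min\{3\log(1/\epsilon),\log(1/\delta)\}$, the integral over $[s_1,s_2]$ is at most $C(\delta+\epsilon^{5/2})$. ∎

**Lemma C.3.** *For any pair with $\|\ell\|=1$ and $\epsilon\le1$, and any statistic $\Delta\ge0$,*
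$$\sup_x\mathbb P(|U-x|\le\Delta)\le C(\delta+\epsilon^4+\|\Delta\|_*).$$

*Proof.* Assume $\delta\le1$ and put $\rho=16\delta$. Let $g_\Delta(u)$ be $u-x$ clipped to $[-\Delta-\rho,\Delta+\rho]$, and let $D_i=U-U^{(i)}$. Then
$$\sum_i\mathbb E[D_i\mid\xi_1,\dots,\xi_t]=S+2R,\qquad\sum_i\mathbb ED_i^2\le10.$$
Exchanging $\xi_i$ and $\xi_i'$ shows that $\mathbb E[D_i\,g_{\Delta^{(i)}}(U^{(i)})]=-\mathbb E[D_i\,g_\Delta(U)]$. Since $g_\Delta$ is 1-Lipschitz in $\Delta$,
$$\begin{aligned}\sum_i\mathbb E\big[D_i\{g_\Delta(U)-g_\Delta(U^{(i)})\}\big]&\le2\,\mathbb E[|S+2R|(\Delta+\rho)]+\sum_i\mathbb E\big[|D_i||\Delta-\Delta^{(i)}|\big]\\&\le C(\delta+\|\Delta\|_*).\end{aligned}$$
Each random summand on the left is non-negative, and on $\{|U-x|\le\Delta\}$ it is at least $\min(|D_i|,\rho)^2$. It remains to show that
$$\mathbb P\Big(\sum_i\min(|D_i|,\rho)^2<\tfrac14\Big)\le C(\epsilon^4+\delta^2). \tag{C.4}$$

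Write $D_i=w_i+2t^{-1/2}(V_i-V_i^{(i)})$, where $w_i=t^{-1/2}(\ell(\xi_i)-\ell(\xi_i'))$. The $w_i$ are independent, with $\sum_i\mathbb Ew_i^2=2$ and $\sum_i\mathbb Ew_i^4\le64\delta^2$. Since $\min(|w|,\rho)^2\ge w^2-w^4/\rho^2$, the sum $\sum_i\min(|w_i|,\rho)^2$ has mean at least $7/4$. Its variance is at most $64\delta^2$, so it is below $1$ with probability at most $C\delta^2$. By Lemma C.1(a) and (c), $\sum_i(D_i-w_i)^2$ exceeds $1/4$ with probability at most $C(\epsilon^4+\delta^2)$. The triangle inequality in $\mathbb R^t$ gives (C.4). ∎

**Remark.** For a positive pair, choose centered orthonormal eigenfunctions $e_l$ of $H$, with eigenvalues $\mu_l$, whose closed span contains $\ell$ and the range of $H$. With $g_l=(\ell,e_l)$ and independent standard normal variables $Z_l$, define
$$U_\circ=\sum_l\{g_lZ_l+\mu_l(Z_l^2-1)\},\qquad N_\circ^2=\sum_l(g_l+2\mu_lZ_l)^2.$$

**Lemma C.4.** *Consider a positive pair with $v=1$. For $r>0$, $0\le z\le\bar z$ and $x\in\mathbb R$,*
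$$\mathbb P(U-zN>x+r)\le\mathbb P(U_\circ-zN_\circ>x)+C_{r,\bar z}\,\delta.$$
*The same holds with $(U,N)$ and $(U_\circ,N_\circ)$ exchanged.*

*Proof.* We use Lindeberg's method. Let $\chi$ be smooth and increase from $0$ on $(-\infty,0]$ to $1$ on $[r/2,\infty)$, and put $r'=r/(2+2\bar z)$. For a real number $u$ and a square-summable sequence $\gamma$, define
$$F(u,\gamma)=\chi\big(u-x-z\sqrt{|\gamma|^2+r'^2}\big).$$
This function lies between the indicators of $\{u-z|\gamma|>x+r\}$ and $\{u-z|\gamma|>x\}$. Its first three derivatives are bounded by $C_{r,\bar z}$.

Let $\Lambda=\operatorname{diag}(\mu_l)$ and $\eta_i=(e_l(\xi_i))_l$. Then
$$U=\frac1{\sqrt t}\sum_ig^\top\eta_i+\frac1t\sum_{i\ne j}\eta_i^\top\Lambda\eta_j,\qquad N=|\Gamma|,\qquad\Gamma=g+\frac2{\sqrt t}\sum_i\Lambda\eta_i.$$
Replace the $\eta_i$ one at a time by independent standard Gaussian sequences. At every stage, $(U,\Gamma)$ is affine in the $i$th sequence, which contributes
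$$t^{-1/2}(\Gamma_i^\top\eta_i,\ 2\Lambda\eta_i),\qquad\Gamma_i=g+2t^{-1/2}\sum_{j\ne i}\Lambda\eta_j.$$
Replacement preserves the conditional mean and covariance of this vector.

At every stage, $\mathbb E|\Lambda\eta_i|^4\le3\mathbb Ek_1^4$ and $\mathbb E(\eta_i^\top\Lambda\eta_j)^4\le9\mathbb Eh_{12}^4$. By (C.1), the vector $(\Gamma_i^\top\eta_i,2\Lambda\eta_i)$ has fourth moment at most $Ct\delta^2$. Its second moment is at most $C$, so its third absolute moment is at most $C\sqrt t\,\delta$. By Taylor's theorem, the $t$ replacements change $\mathbb EF(U,\Gamma)$ by at most $C_{r,\bar z}\delta$.

After all replacements, set $Z=t^{-1/2}\sum_i\eta_i$. Then $\Gamma=g+2\Lambda Z$, and $U$ differs from $U_\circ$ by $t^{-1}\sum_i(\eta_i^\top\Lambda\eta_i-\operatorname{tr}\Lambda)$. This variable has second moment $2\epsilon^2/t\le C\delta^2$, which completes the proof. ∎

## D. Proofs of the complementary results

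*Proof of Theorem 3.2.* All constants here are absolute. Put $\beta=\beta_4$ and $\delta_0=(\beta/\sigma)^2/\sqrt t$, which we may assume is small. Choose units with $\|\ell\|=\sqrt t\,\sigma=1$. Since $\sigma\le2\beta$, we then have
$$\delta_0=\sqrt t\,\beta^2,\qquad\beta\le2\delta_0,\qquad t^{-1/2}\le4\delta_0,\qquad\mathbb E\ell_1^4\le Ct\delta_0^2,\qquad\mathbb E\ell_1^8\le Ct^2\delta_0^4.$$
Let $\Xi=t^{-1}\sum_i(\ell_i^2-1)$ and $\Upsilon=\sqrt t\,\|\bar T_t-\vartheta\|_{L_2}$. By (C.1), $\mathbb E\Xi^4\le C\delta_0^4$, $\mathbb E\Upsilon^4\le C\beta^2$ and $\mathbb ES^4\le C$.

With probability at least $1-1/t$, we have $t^{-1}\sum_i\|W_i\|_{L_2}^4\le2\beta^2$. In that case, the definition of the empirical pair and the Cauchy–Schwarz inequality give
$$\hat\epsilon\le\hat\tau\le2\beta,\qquad\hat{\mathcal M}^4\le Ct\beta^4=C\delta_0^2,\qquad|\hat N-1|\le|\Xi|+\frac{|S|+C\beta}{\sqrt t}+C\sqrt\beta\,\Upsilon.$$
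(The middle bound also uses $\sum_i\hat h(i,i)^4\le(\sum_i\hat h(i,i)^2)^2$.) Hence there is an event of probability at least $1-C\delta_0$ on which these bounds hold and $\hat N\ge1/2$. On that event, Lemma C.2 gives
$$\sup_x\big|\tilde F(x)-\Phi((x-\hat\tau)/\hat N)\big|\le C\delta_0. \tag{D.1}$$
Since $G=S+\Upsilon^2$, on the same event
$$\Big|\frac{G-\hat\tau}{\hat N}-S\Big|\le C\Delta,\qquad\Delta:=\delta_0+\delta_0S^2+\Upsilon^2+|S\,\Xi|.$$
By (A0), $\|\Delta\|_*\le C\delta_0$. Lemmas C.2 and C.3, applied to the pair $(\ell,0)$, show that $(G-\hat\tau)/\hat N$, defined arbitrarily if $\hat N=0$, is within $C\delta_0$ of a standard normal variable in Kolmogorov distance. We combine this with (D.1) and the inclusions
$$\{\tilde F(G)<u\}\subset\{G\le\tilde F^{-1}(u)\}\subset\{\tilde F(G-)\le u\}.$$
It follows that $|\mathbb P(G\le\tilde F^{-1}(u))-u|\le C\delta_0$ for all $u\in(0,1)$. Averaging over $u=1-\tilde\alpha$ in (A.1) completes the proof. ∎

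*Proof of Proposition 4.1.* Constants here may depend on $\alpha$. Let $m=\lceil t/K\rceil$ and $\pi=(m+1/t)/t$. For small $c$, the integer $m$ is large and $1/K\le\pi\le1/4$. Let $Y=0$, and let $T_i$ be the constant $b_0-\eta_i$, where the $\eta_i$ are independent Bernoulli$(\pi)$ variables. As $b_0\to\infty$, $\kappa_t$ tends to the kurtosis of $\eta_1$, which is less than $1/\pi$. So $\kappa_t\le K$ for large $b_0$.

Let $M=\sum_i\eta_i$, with bootstrap counterpart $M^*$. Then
$$G^*-G=2b_0(2M-M^*-m-1/t)+O(t).$$
For large $b_0$, it follows that $G^*\ge G$ if and only if $M^*\le2M-m-1$. Let $F_x$ be the distribution function of $\mathrm{Bin}(t,x/t)$. When $M=m-r+1$, the conditional probability of $G^*\ge G$ is
$$\varpi(r)=F_{m-r+1}(m-2r+1),\qquad1\le r\le m+1.$$
Let $r_0$ be the largest $r$ with $\varpi(r)\ge\alpha$, and put $s^2=m(1-m/t)$. Chebyshev's inequality gives $\varpi(r)\le s^2/r^2$. By Lemma E.3, $\varpi(\lceil s\rceil)$ is close to $\bar\Phi(1)>0.15$. Hence $s\le r_0\le s/\sqrt\alpha$.

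If $M\le m-r_0$, the conditional probability of $G^*\ge G$ is below $\alpha$, so the bound fails with probability tending to one as $B\to\infty$. The lower limit of the non-coverage probability is thus at least $F_{t\pi}(m-r_0)$.

Apply Lemma E.3 to this probability and to $\varpi(r_0)$. The respective standardized arguments are
$$-\frac{r_0-1/2}{s}+O(s^{-2})\qquad\text{and}\qquad-\frac{r_0-1/2}{s'},$$
where $(r_0-1)/2\le s^2-s'^2\le r_0$. Both are bounded, and the first exceeds the second by an amount of exact order $1/s$. The two skewness corrections differ by $O(s^{-2})$. Therefore
$$F_{t\pi}(m-r_0)\ge\alpha+c'/s-C/s^2 .$$
Since $s$ is large and $s^2\le2t/K$, the proposition follows. ∎

## E. Background results

**Lemma E.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\mathbb E|F(Z)|<\infty$ for $Z\sim N(0,I_d)$. For $z\ge0$,*
$$\mathbb P\big(F(Z)-\mathbb EF(Z)>z|\nabla F(Z)|\big)\le\bar\Phi(z).$$
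*Consequently, $\mathbb P(U_\circ>zN_\circ)\le\bar\Phi(z)$ for every positive pair.*

*Proof.* The median of a convex function of $Z$ is at most its mean (Kwapień, 1994). So the closed set $\mathcal K=\{F\le\mathbb EF(Z)\}$ has Gaussian measure at least $1/2$. The Gaussian isoperimetric inequality (Borell, 1975) then gives $\mathbb P(\operatorname{dist}(Z,\mathcal K)>z)\le\bar\Phi(z)$. By convexity, $F(x)-\mathbb EF(Z)\le|\nabla F(x)|\operatorname{dist}(x,\mathcal K)$, which proves the first claim. For the second, truncate the series defining $U_\circ$ and $N_\circ$ and apply Fatou's lemma. ∎

**Lemma E.2** (Petrov, 1975, Chapter V).

(a) *Let $F$ be a distribution function, and let $F_0$ be the distribution function of a finite signed measure with total mass one and density bounded by $M$. If $\chi$ and $\chi_0$ are their Fourier–Stieltjes transforms, then for every $s_2>0$,*
$$\sup_x|F(x)-F_0(x)|\le C\int_0^{s_2}\frac{|\chi(s)-\chi_0(s)|}s\,ds+\frac{CM}{s_2}.$$

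(b) *If $\eta$ is standardized and $\varrho=\mathbb E|\eta|^3/\sqrt t$, then for $|s|\le1/(4\varrho)$,*
$$\big|(\mathbb Ee^{\mathrm is\eta/\sqrt t})^t-e^{-s^2/2}\big|\le16\varrho|s|^3e^{-s^2/3}.$$

**Lemma E.3** (Uspensky, 1937, Chapter VII). *Let $M\sim\mathrm{Bin}(t,\pi)$, with $s^2=t\pi(1-\pi)\ge25$. There is an absolute constant $C$ such that for every integer $j$, with $x=(j+\frac12-t\pi)/s$,*
$$\Big|\mathbb P(M\le j)-\Phi(x)-\frac{1-2\pi}{6s}(1-x^2)\phi(x)\Big|\le\frac C{s^2}.$$
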